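# SHARPNESS OF A GENERAL ERROR ESTIMATE FOR VECTOR-VALUED CONTROLS, WITH APPLICATION TO A QUASILINEAR ELLIPTIC PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general error estimate of Casas and Tröltzsch contains the square root of a term that is linear in the approximation error of the control. It is shown that the resulting loss of half the order really occurs for conforming finite element controls with values in a convex body. The meshes are quasi-uniform, and the error of the state discretization is assumed to be of higher order. For continuous piecewise linear controls and a Lipschitz optimal control and gradient, a necessary and sufficient condition is found for the error to be $o(h)$ on all meshes. If it fails, constraints on Bernstein coefficients give only order one on suitable meshes, whatever the degree. If the constraint is imposed at all points, the worst order for smooth solutions and degree $k\ge2$, taken over all convex bodies, is exactly $(k+1)/2$. Semidefinite bounds give the order $\lfloor k/2\rfloor+1$ at smooth nondegenerate solutions of rank one. All these orders occur for a quasilinear elliptic control problem.

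**AMS subject classifications.** 35J62, 49M25, 65K15, 65N15, 65N30

**Key words.** Optimal control problems, convex control constraints, finite element approximation, lower error estimates, order reduction

## 1. Introduction.

We answer two questions suggested by the error analysis of Casas and Tröltzsch [5]. Can their general estimate be sharpened to a quasi-optimal one when the controls are finite element functions? And for which constraints does their estimate $o(h)$ for piecewise linear controls remain true?

Let $\bar u$ be a local minimizer of $J$ in a convex set $\mathcal K$. Let $\bar u_h\to\bar u$ be local minimizers of functionals $J_h$ in convex sets $\mathcal K_h\subset\mathcal K$. Under a second-order sufficient condition and assumptions of smoothness and consistency, [5, Theorem 2.13] states that

$$\|\bar u-\bar u_h\|\le C\big[\varepsilon_h^2+\|\bar u-u_h\|^2+J'(\bar u)(u_h-\bar u)\big]^{1/2}\qquad\forall u_h\in\mathcal K_h,\tag{1.1}$$

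where $\varepsilon_h$ measures $J_h'-J'$. The last term is linear in $u_h-\bar u$, so in general (1.1) promises only the square root of the best approximation error. For the scalar bounds $\alpha\le u\le\beta$ treated in [5], this term causes no loss. Piecewise linear controls then have the error $o(h)$, and $O(h^{3/2})$ for a quadratic control cost under an assumption on the active set; see [5, Theorems 4.4 and 4.5] and the earlier papers [4], [13].

Estimates of the form (1.1) go back to Falk [9]. It is classical that a metric projection depends on the convex set only with Hölder exponent $1/2$, see [1]. That statement allows arbitrary perturbations of the set and does not decide what happens for finite elements. Kirby and Shapero [10] proved quasi-optimality for bound-constrained elements of any degree when the exact solution satisfies the unconstrained equation, which here means $J'(\bar u)=0$. They consider both pointwise constraints and constraints on Bernstein coefficients. The order barriers of Nochetto and Wahlbin [12] concern linear positive approximation operators. In our examples, by contrast, $\mathcal K_h$ contains a much better approximation of $\bar u$ than the one the discrete problem selects. We know of no published lower bounds of this kind for finite element controls.

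Our controls take values in a convex body $\mathcal U\subset\mathbb R^m$, that is, a compact convex set with interior points. Euclidean balls [11] and bounds on symmetric matrices [7] are common examples. Let $\bar d$ be the gradient of $J$ at $\bar u$. On quasi-uniform meshes, with (1.1) in force and $\varepsilon_h$ of higher order, we obtain the following results.

1. Let $\bar u$ and $\bar d$ be Lipschitz, and use continuous elements of degree $k$ with Bernstein coefficients in $\mathcal U$. For $k=1$ this is the usual piecewise linear discretization. The error is $O(h)$. It is $o(h)$ on all meshes if and only if $\sum_l\partial_l\bar d\cdot\partial_l\bar u=0$ almost everywhere. Otherwise it is at least $ch$, on every mesh family if $k\ge3$, and on a slight perturbation of every family if $k\le2$ (Theorem 4.1).
2. Impose the constraint at all points instead, with $k\ge2$. For smooth $\bar u$, the best approximation error is $O(h^{k+1})$, and (1.1) gives the order $(k+1)/2$. There is a convex body in $\mathbb R^{k+4}$ and a problem with polynomial $\bar u$ for which this is the exact order on every mesh family (Theorem 4.5).
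3. Under semidefinite bounds imposed at all points, again with $k\ge2$, the exact order is $\lfloor k/2\rfloor+1$ at each smooth rank-one solution that satisfies strict complementarity and a linear independence condition (Theorem 4.6).

Thus the square root cannot be improved for any degree $k\ge1$. The lower bounds need vector-valued controls, so they do not conflict with the scalar results of [5].

We apply these results to the problem

$$(\mathrm P)\qquad\begin{cases}\min J(u):=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\frac\Lambda2\|u-u_d\|_{L^2(\omega)}^2,\\ u(x)\in\mathcal U\ \text{ for a.e. }x\in\omega,\end{cases}$$

where $\omega\subset\Omega$, $b\in\mathbb R^m$, and $y_u$ solves

$$-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=\chi_\omega\,b\cdot u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{1.2}$$

## 2. An Abstract Basis for Lower Estimates.

**2.1. Assumptions.** Let $\mathcal K_h\subset\mathcal K$ be nonempty, closed and convex subsets of a Hilbert space with norm $\|\cdot\|$. We need only two properties of $J$ and $J_h$.

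**(B1)** *The elements $\bar u\in\mathcal K$ and $\bar u_h\in\mathcal K_h$ satisfy*
$$J'(\bar u)(u-\bar u)\ge0\quad\forall u\in\mathcal K,\qquad J_h'(\bar u_h)(w-\bar u_h)\ge0\quad\forall w\in\mathcal K_h.$$

**(B2)** *There are $M\ge1$ and $\varepsilon_h\ge0$ such that, for small $h$ and all $w\in\mathcal K_h$,*
$$\|J'(\bar u_h)-J'(\bar u)\|\le M\|\bar u_h-\bar u\|,\qquad|[J_h'(\bar u_h)-J'(\bar u_h)](w-\bar u)|\le\varepsilon_h\|w-\bar u\|.$$

When there is no two-norm discrepancy, both follow from the hypotheses of [5, Theorem 2.13]. We write
$$e_h=\|\bar u_h-\bar u\|,\qquad\eta_h=Me_h+\varepsilon_h,\qquad D(u)=J'(\bar u)(u-\bar u),$$
$$E_h=\inf_{w\in\mathcal K_h}\big[\|w-\bar u\|^2+D(w)\big]^{1/2}.$$
Then (1.1) reads $e_h\le C(\varepsilon_h+E_h)$. The letters $c$ and $C$ denote positive constants independent of $h$. All estimates are meant for sufficiently small $h$.

**2.2. Two comparison inequalities.** The first inequality is the source of all our lower bounds. It requires no second-order condition.

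LEMMA 2.1. *Under (B1) and (B2),*
$$D(\bar u_h)\le D(w)+\eta_h\,(e_h+\|w-\bar u\|)\qquad\forall w\in\mathcal K_h.\tag{2.1}$$

*Proof.* By (B2), $|J_h'(\bar u_h)(v-\bar u)-D(v)|\le\eta_h\|v-\bar u\|$ for $v\in\mathcal K_h$. By (B1),
$$J_h'(\bar u_h)(\bar u_h-\bar u)\le J_h'(\bar u_h)(w-\bar u).$$
Apply the first estimate with $v=\bar u_h$ and with $v=w$. $\square$

LEMMA 2.2. *Assume in addition that $[J'(\bar u_h)-J'(\bar u)](\bar u_h-\bar u)\ge\mu e_h^2$ with a fixed $\mu>0$. Then*
$$\mu e_h^2+D(\bar u_h)\le D(w)+\eta_h\|w-\bar u\|+\varepsilon_he_h\qquad\forall w\in\mathcal K_h,\tag{2.2}$$
*and (1.1) holds.*

*Proof.* The left-hand side is at most $J'(\bar u_h)(\bar u_h-\bar u)\le J_h'(\bar u_h)(w-\bar u)+\varepsilon_he_h$, which gives (2.2). Now (1.1) follows from $D(\bar u_h)\ge0$ and Young's inequality. $\square$

## 3. Application to the optimal control problem (P).

**3.1. Assumptions and known results.** We suppose that $\Omega$, $a$ and $f$ satisfy (H1)–(H3) of [5]. Thus $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex domain of class $C^{1,1}$ or a convex polygon. Moreover, $a\ge a_0>0$, $f$ is nondecreasing in $y$, and both are twice differentiable in $y$ with the local Lipschitz and integrability properties listed there. An example is $a=1+y^2$, $f=0$.

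Let $\omega\subset\Omega$ be an open convex polytope, let $\Lambda>0$, and let $y_d$ and $u_d$ be bounded and measurable. The Hilbert space is $L^2(\omega)^m$, and $\mathcal K$ is the set of its elements with values in $\mathcal U$.

The state equation is discretized by linear elements as in [5, Section 3.2], on a mesh of size $H=H(h)\to0$ that covers $\omega$. If $\omega=\Omega$ is a polygon, this may be the control mesh. Inserting the discrete state in the objective defines $J_h$. We quote the following facts from [5, Theorems 3.2, 3.3, 3.6, 3.9 and Lemma 3.8]; see also [6]. They concern only the state and adjoint equations, and therefore apply to the right-hand side $\chi_\omega b\cdot u$.

THEOREM 3.1 ([5], [6]). *The map $u\mapsto y_u$ is of class $C^2$ from $L^2(\omega)^m$ to $H^2(\Omega)$. For $u\in\mathcal K$ the adjoint state $\varphi_u$ is Lipschitz, and $J'(u)$ is represented by $\varphi_ub+\Lambda(u-u_d)$. For small $H$ and all $u\in\mathcal K$ in a fixed neighborhood of $\bar u$, there is a locally unique discrete state. The derivative $J_h'(u)$ is given by the same formula with the discrete adjoint state $\varphi_H(u)$, and $\|\varphi_u-\varphi_H(u)\|_{L^2(\omega)}\le CH^2$.*

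Since $\mathcal K$ is bounded in $L^\infty$, the neighborhood can be taken in $L^2$. If $\bar d$ represents $J'(\bar u)$, the first inequality in (B1) is equivalent to
$$\bar d(x)\cdot(v-\bar u(x))\ge0\qquad\forall v\in\mathcal U,\ \text{for a.e. }x\in\omega.\tag{3.1}$$
We call $(\bar u,\bar d)\in\mathcal K\times L^\infty(\omega)^m$ a *stationary pair* if it satisfies (3.1).

**3.2. Discretization of the controls.** A family $\{\mathcal T_h\}$ of conforming simplicial meshes of $\omega$ is called *regular* if each element has diameter at most $Ch$ and contains a ball of radius $ch$. We consider two sets of discrete controls of degree $k\ge1$.

The first is $\mathcal K_h^{\rm pt}=\mathcal K\cap V_h$, where $V_h$ is the space of either continuous or discontinuous piecewise polynomials of degree at most $k$. It is the largest conforming choice in $V_h$.

For the second, let $\{\psi_i\}$ be the Bernstein basis of the continuous scalar elements of degree $k$. On a simplex with vertices $v_l$ and barycentric coordinates $\lambda_l$, the basis functions are $\frac{k!}{\alpha!}\lambda^\alpha$, $|\alpha|=k$. The associated points are $x_i=\frac1k\sum_l\alpha_lv_l$. We have $\psi_i\ge0$, $\sum_i\psi_i=1$ and $\sum_ix_i\psi_i(x)=x$. Put
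$$\mathcal K_h^{\rm B}=\Big\{\sum_ic_i\psi_i:\ c_i\in\mathcal U\Big\}\subset\mathcal K.$$
For $k=1$, this is the set of all admissible continuous piecewise linear controls.

The next theorem, proved in Section 4.4, reduces the construction of examples to that of stationary pairs.

THEOREM 3.2. *Let $\mathcal K_h$ be one of these two sets.*

(i) *If local solutions $\bar u_h$ of the discrete problems converge in $L^2$ to a local solution $\bar u$ of (P), then (B1) and (B2) hold with $\varepsilon_h=CH^2$.*

(ii) *Given a stationary pair, set $y_d=y_{\bar u}$ and $u_d=\bar u-\bar d/\Lambda$. Then $\bar u$ is the unique global solution of (P), $J'(\bar u)$ is represented by $\bar d$, and $J''(\bar u)v^2\ge\Lambda\|v\|^2$ for all $v$. If $E_h\to0$, there are discrete local solutions $\bar u_h\to\bar u$, and every such sequence satisfies (1.1).*

## 4. Lower error estimates.

In Sections 4.1–4.3, $J$ and $J_h$ may be any functionals on $L^2(\omega)^m$. We assume (B1) and (B2) on whichever regular mesh family is under consideration.

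**4.1. Piecewise linear and Bernstein controls.** Let $\bar u$ and $\bar d$ be Lipschitz on $\bar\omega$. By (3.1), the function $g(x,y)=\bar d(x)\cdot(\bar u(y)-\bar u(x))$ is nonnegative. Hence
$$0\le g(x,y)\le g(x,y)+g(y,x)=-(\bar d(y)-\bar d(x))\cdot(\bar u(y)-\bar u(x)).\tag{4.1}$$
At almost every $x$, both functions are differentiable, and we define
$$Q_x(\xi)=-\partial_\xi\bar d(x)\cdot\partial_\xi\bar u(x),\qquad q(x)=\operatorname{tr}Q_x=-\sum_{l=1}^n\partial_l\bar d(x)\cdot\partial_l\bar u(x).$$
The quadratic form $Q_x$ is positive semidefinite by (4.1).

THEOREM 4.1 (Coefficient constraints, dichotomy). *Let $\bar u$ and $\bar d$ be Lipschitz, and let $\mathcal K_h=\mathcal K_h^{\rm B}$.*

(i) *On every regular family, $E_h\le Ch$. If $q=0$ almost everywhere, then $E_h=o(h)$.*

(ii) *If $\int_\omega q>0$ and $k\ge3$, then $e_h+\varepsilon_h\ge ch$ on every regular family.*

(iii) *Let $\int_\omega q>0$ and $k\in\{1,2\}$. Given any regular family and any sufficiently small $\gamma>0$, one can move its interior vertices by at most $\gamma h$ so that the new family is regular and $e_h+\varepsilon_h\ge c(\gamma)h$ holds on it.*

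*Proof.* For $x$ inside an element $T$, let $I(x)$ be the set of indices $i$ with $\psi_i|_T\ne0$. It has $N=\binom{k+n}{n}$ members, and $\int_T\psi_i=|T|/N$ for each of them. With $m_i=\int_\omega\psi_i$, we have for any numbers $F_i$
$$\sum_im_iF_i=\frac1N\int_\omega\sum_{i\in I(x)}F_i\,dx.\tag{4.2}$$
We argue along an arbitrary sequence $h\to0$ and expand $\bar u$ and $\bar d$ to first order at almost every $x$. Each remainder $o(h^j)$ below is also $O(h^j)$ uniformly in $x$, by the Lipschitz property. Its integral is therefore $o(h^j)$ by dominated convergence.

*Step 1: upper bounds.* Let $B_h\bar u=\sum_i\bar u(x_i)\psi_i\in\mathcal K_h$. Since $B_h$ reproduces affine functions, $\|B_h\bar u-\bar u\|=o(h)$. By (4.1),
$$D(B_h\bar u)=\int_\omega\sum_i\psi_i(x)g(x,x_i)\,dx\le\int_\omega\sum_i\psi_i(x)Q_x(x_i-x)\,dx+o(h^2).$$
This proves (i).

*Step 2: a lower bound in terms of the mesh.* Define
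$$d_i=\frac1{m_i}\int_\omega\bar d\,\psi_i\,dx,\qquad\xi_i=\frac1{m_i}\int_\omega(x-x_i)\psi_i\,dx,\qquad S_h=\int_\omega\sum_{i\in I(x)}Q_x(\xi_i)\,dx.$$
Weighted means such as $d_i$ are familiar from Carstensen's quasi-interpolation [3]. We claim that
$$S_h\le C\eta_h(h+\eta_h)+o(h^2).\tag{4.3}$$

Write $\bar u_h=\sum_ic_i\psi_i$. Set $y_i=x_i+\xi_i/2\in\bar\omega$ and $w=\sum_i\bar u(y_i)\psi_i\in\mathcal K_h$. Then $\|w-\bar u\|\le Ch$ and
$$D(\bar u_h)-D(w)=\sum_im_i\,d_i\cdot(c_i-\bar u(y_i)).$$
We split each term as
$$\begin{aligned}d_i\cdot(c_i-\bar u(y_i))={}&\bar d(x_i)\cdot(c_i-\bar u(x_i))+g(y_i,x_i)\\&+(d_i-\bar d(x_i))\cdot(c_i-\bar u(x_i))\\&+(d_i-\bar d(y_i))\cdot(\bar u(x_i)-\bar u(y_i)).\end{aligned}$$
The first line on the right is nonnegative by (3.1). The second is at least $-Ch|c_i-\bar u(x_i)|$, and equivalence of norms on polynomials gives
$$\Big(\sum_im_i|c_i-\bar u(x_i)|^2\Big)^{1/2}\le C\|\bar u_h-B_h\bar u\|\le Ce_h+o(h).\tag{4.4}$$
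For $i\in I(x)$, expansion at $x$ yields
$$d_i-\bar d(y_i)=\tfrac12\partial_{\xi_i}\bar d(x)+o(h),\qquad\bar u(x_i)-\bar u(y_i)=-\tfrac12\partial_{\xi_i}\bar u(x)+o(h).$$
Thus the third line equals $\frac14Q_x(\xi_i)+o(h^2)$. Summing by means of (4.2), we get
$$D(\bar u_h)-D(w)\ge\frac{S_h}{4N}-Che_h-o(h^2).$$
Now (2.1) implies (4.3). It remains to show that $S_h\ge ch^2$ in cases (ii) and (iii).

*Step 3: the vectors $\xi_i$.* On a simplex, $\int\lambda_l\lambda^\alpha\big/\int\lambda^\alpha=(\alpha_l+1)/(k+n+1)$. If $x_i^*$ denotes the centroid of $\operatorname{supp}\psi_i$, it follows that
$$\xi_i=\nu_k\,(x_i^*-x_i),\qquad\nu_k=\frac{n+1}{k+n+1}.\tag{4.5}$$

Let $k\ge3$. The interior of each edge $[v,v']$ contains two points $x_i$, $x_j$ with $x_j-x_i=(v'-v)/k$. The functions $\psi_i$ and $\psi_j$ have the same support, so $\xi_i-\xi_j=\nu_k(v'-v)/k$. By regularity, every vector of length $h$ is a linear combination, with bounded coefficients, of the edges of any given element. Since $Q_x^{1/2}$ is a seminorm, we conclude that
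$$h^2q(x)\le C\sum_{i\in I(x)}Q_x(\xi_i).$$
Integration proves (ii).

For (iii), choose a unit vector $\zeta$ with $\int_\omega Q_x(\zeta)\,dx>0$. Color the vertices, with a number of colors independent of $h$, so that the vertices of each element have different colors. The stars of the interior vertices cover $\omega$ up to a set of measure $O(h)$. Hence, for one color, the stars $\omega_v$ of its interior vertices satisfy
$$\sum_v\int_{\omega_v}Q_x(\zeta)\,dx\ge c.$$
These stars have disjoint interiors. Replace each such $v$ by one of the points $v\pm\gamma h\zeta$. For small $\gamma$ the new family is regular, and the sets $\omega_v$ do not change. By (4.5), the vector $\xi_v$ of the vertex function becomes $\xi_v\mp\nu_k\gamma h\zeta$. By the parallelogram law, one of the two signs gives
$$\int_{\omega_v}Q_x(\xi_v\mp\nu_k\gamma h\zeta)\,dx\ge\nu_k^2\gamma^2h^2\int_{\omega_v}Q_x(\zeta)\,dx.$$
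With these signs, $S_h\ge c\gamma^2h^2$ on the new mesh. $\square$

The condition $q=0$ can be read from the geometry of $\mathcal U$. Together with Theorem 3.2, part (iii) of the next result identifies the planar convex bodies to which the estimate $o(h)$ of [5, Theorem 4.4] extends.

COROLLARY 4.2. *Consider Lipschitz stationary pairs.*

(i) *If $\mathcal U$ is a polytope, then $q=0$ almost everywhere.*

(ii) *If $\mathcal U$ is the Euclidean unit ball, then $q=|\bar d|\sum_l|\partial_l\bar u|^2$ almost everywhere.*

(iii) *If $m=2$, then $q=0$ almost everywhere for every such pair if and only if the curvature of $\partial\mathcal U$ vanishes almost everywhere with respect to arc length.*

*Proof.* We use that the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. In particular, $q=0$ almost everywhere on $\{\bar d=0\}$.

(i) Consider the set where $\bar u$ lies in the relative interior of a fixed face. There $\bar d$ is orthogonal to the face. Almost everywhere on this set, $\partial_l\bar u$ is therefore parallel to the face and $\partial_l\bar d$ is orthogonal to it.

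(ii) On the open set $\{\bar d\ne0\}$ we have $\bar d=-|\bar d|\,\bar u$ and $\bar u\cdot\partial_l\bar u=0$.

(iii) Let $X(\sigma)$ parametrize $\partial\mathcal U$ counterclockwise by arc length, and let $\vartheta(\sigma)$ be the nondecreasing tangent angle. The curvature is $\vartheta'$. The outer unit normals at $X(\sigma)$ are $\nu(\theta)=(\sin\theta,-\cos\theta)$ with $\theta\in[\vartheta(\sigma-),\vartheta(\sigma+)]$. Locally in $\{\bar d\ne0\}$ we can write $\bar u=X(\sigma(x))$ and $\bar d=-|\bar d|\,\nu(\theta(x))$ with Lipschitz functions $\sigma$ and $\theta$.

On the preimage of a null set under $\sigma$, we have $\nabla\sigma=0$ almost everywhere, and hence $q=0$. Almost everywhere on the set where $\vartheta'(\sigma(x))$ exists, $\nabla\theta=\vartheta'(\sigma)\nabla\sigma$, so that
$$q=|\bar d|\,\vartheta'(\sigma)\,|\nabla\sigma|^2.$$
This proves sufficiency.

For necessity we use Minty's parametrization. The multifunction $\sigma\mapsto\sigma+[\vartheta(\sigma-),\vartheta(\sigma+)]$ has a nondecreasing Lipschitz inverse $\sigma(t)$. Put $\theta(t)=t-\sigma(t)$ and $t=Lx_1$, with $L$ so large that $\sigma$ runs through a full period on $\omega$. Then $\bar u=X(\sigma)$, $\bar d=-\nu(\theta)$ is a Lipschitz stationary pair. If $\int\vartheta'\,d\sigma>0$, then $\int\vartheta'(\sigma(t))\sigma'(t)\,dt>0$, and hence $\int_\omega q>0$. $\square$

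*Example 4.3.* No special target is needed to lose the order. In (P), let $\omega=\Omega$ be a convex polygon, $\mathcal U$ the unit disc, $b=(1,0)$ and $u_d\equiv(0,2)$. Every local solution has the form $\bar u=s/|s|$ with $s=(-\varphi_{\bar u}/\Lambda,2)$, and $|\bar d|\ge\Lambda$. If $y_{\bar u}\ne y_d$, then $\varphi_{\bar u}$ is not constant, so $\int_\omega q>0$.

Use linear elements for state and control on the meshes of Theorem 4.1(iii). Then $\varepsilon_h=Ch^2$, and all discrete local solutions converging to $\bar u$ satisfy $e_h\ge ch$. Yet $\bar u\in H^2(\Omega)^2$, and its nodal interpolant is admissible with error $O(h^2)$.

*Remark 4.4.* The perturbation in Theorem 4.1(iii) cannot be omitted. The reason is point symmetry, as in the superconvergence theory of [14]. On the uniform Kuhn triangulation of a cube, with $k\le2$, the support of $\psi_i$ is symmetric about $x_i$ whenever $x_i\in\omega$. Thus $\xi_i=0$ for these indices, and $\sum_im_i|d_i-\bar d(x_i)|^2=o(h^2)$. By (3.1) and (4.4),
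$$D(B_h\bar u)-D(\bar u_h)\le\sum_im_i(d_i-\bar d(x_i))\cdot(\bar u(x_i)-c_i)\le o(h)\,(e_h+h).$$
In the situation of Lemma 2.2, inequality (2.2) then gives $e_h\le C\varepsilon_h+o(h)$.

**4.2. Pointwise constraints and controls of higher degree.** The larger set $\mathcal K_h^{\rm pt}$ has the full approximation order $k+1$. The discrete solution may still reach only half of it.

THEOREM 4.5 (Pointwise constraints, exact worst order). *Let $k\ge2$ and $\mathcal K_h=\mathcal K_h^{\rm pt}$.*

(i) *For every convex body $\mathcal U$ and $\bar u\in C^{k+1}(\bar\omega)^m$, we have $\operatorname{dist}(\bar u,\mathcal K_h)\le Ch^{k+1}$ and $E_h\le Ch^{(k+1)/2}$.*

(ii) *There are a convex body $\mathcal U\subset\mathbb R^{k+4}$ and a stationary pair of polynomials such that every problem with this pair satisfies, on every regular family,*
$$e_h+\varepsilon_h\ge ch^{(k+1)/2}.$$

*Proof.* Let $I_h^j$ denote continuous Lagrange interpolation of degree $j\ge1$.

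For (i), we shrink the interpolant, as is done for intervals in [8], [10]. Let $\mathcal U$ contain the ball with center $u_0$ and radius $\rho$, and let $\delta=Ch^{k+1}$ bound $\|I_h^k\bar u-\bar u\|_\infty$. Then $w=(\rho I_h^k\bar u+\delta u_0)/(\rho+\delta)$ is admissible. It satisfies $\|w-\bar u\|\le Ch^{k+1}$, and hence $D(w)\le Ch^{k+1}$.

We prove (ii) in three steps. The component $x_1^{k+1}$ of $\bar u$ will cause a cost of order $h^{k+1}$ in $D$. A component $\tau$ of size $h^k$ can remove this cost. However, $\tau$ is cheap only if a further component $z$ is at least of size $h^{(k+1)/2}$.

*Step 1: the body and the pair.* Put $\kappa=(k+1)/(k-1)>1$, and note that
$$(\kappa-1)\frac{k+1}2=\kappa,\qquad k+1+\kappa=k\kappa.\tag{4.6}$$
Let $F(\tau,z)=|\tau|^\kappa z^{1-\kappa}$ for $z>0$, let $F(0,0)=0$, and let $F=+\infty$ elsewhere. This is the perspective of $|\tau|^\kappa$, so it is convex and lower semicontinuous. For $u=(t,v_2,\dots,v_{k+1},\tau,z,s)\in\mathbb R^{k+4}$, define
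$$G(u)=\sum_{j=2}^k|v_j-t^j|+|v_{k+1}-t^{k+1}-t\tau|+F(\tau,z).$$
Fix $R>\max_{\bar\omega}|x_1|$. Each absolute value is the maximum of two functions whose Hessians are bounded for $|t|\le R$. Hence $G(u)+A(t^2+\tau^2)$ is convex in this strip for some $A\ge1$, and
$$\mathcal U=\{u:\ |t|\le R,\ z\le1,\ G(u)+A(t^2+\tau^2)\le s\le AR^2+1\}$$
is a convex body. We take
$$\bar u=(x_1,x_1^2,\dots,x_1^{k+1},0,0,Ax_1^2),\qquad\bar d=(-2Ax_1,0,\dots,0,1).$$
Then $\bar u(x)\in\mathcal U$. The pair is stationary, because every $u\in\mathcal U$ satisfies
$$\bar d\cdot(u-\bar u)=s-2Ax_1t+Ax_1^2\ge G(u)+A(t-x_1)^2\ge0.\tag{4.7}$$

*Step 2: accurate controls are expensive.* We show that there are $c_0,c_1>0$ such that
$$u\in\mathcal K_h,\quad\|u-\bar u\|\le c_0h^{(k+1)/2}\quad\Longrightarrow\quad D(u)\ge c_1h^{k+1}.\tag{4.8}$$

Let $T$ be an element on which $z\le h^{(k+1)/2}$. Suppose that $\bar d\cdot(u-\bar u)\le\gamma h^{k+1}$ on $T$, with $0<\gamma\le1$. By (4.7) and (4.6), we have on $T$
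$$G(u)\le\gamma h^{k+1},\qquad|t-x_1|\le h^{3/2},\qquad|\tau|\le\gamma^{1/\kappa}h^k.$$
Fix $x^0\in T$ and put $t_0=t(x^0)$. Then $|t-t_0|\le Ch$ on $T$, and an inverse estimate gives $\partial_1t(x^0)=1+O(h^{1/2})$.

Expand $(t-t_0)^{k+1}=t^{k+1}+\sum_{j=0}^k\alpha_jt^j$, where the $\alpha_j$ are bounded constants. The polynomial
$$P=v_{k+1}-t_0\tau+\sum_{j=2}^k\alpha_jv_j+\alpha_1t+\alpha_0$$
has degree at most $k$ on $T$, and
$$P-(t-t_0)^{k+1}=(v_{k+1}-t^{k+1}-t\tau)+(t-t_0)\tau+\sum_{j=2}^k\alpha_j(v_j-t^j).$$
The right-hand side is bounded by $C\gamma^{1/\kappa}h^{k+1}$. The left-hand side is a polynomial of degree at most $k(k+1)$. Its derivative $\partial_1^{k+1}$ at $x^0$ equals $-(k+1)!\,(\partial_1t(x^0))^{k+1}$. Another inverse estimate yields $1\le C\gamma^{1/\kappa}$.

Consequently, $\max_T\bar d\cdot(u-\bar u)\ge ch^{k+1}$. Since $\bar d\cdot(u-\bar u)$ is a nonnegative polynomial of degree at most $k+1$ on $T$, its integral over $T$ is at least $c|T|h^{k+1}$. The elements with $\max_Tz>h^{(k+1)/2}$ have total measure at most $Ch^{-k-1}\|z\|^2\le Cc_0^2$. For small $c_0$ this is less than $|\omega|/2$, and (4.8) follows.

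*Step 3: a cheaper control.* For a constant $L\ge1$, define the components of $w$ by
$$t=x_1,\qquad v_j=x_1^j\ \ (2\le j\le k),\qquad v_{k+1}=x_1I_h^{k-1}(x_1^k),\qquad\tau=I_h^{k-1}(x_1^k)-x_1^k,$$
$$z=Lh^{(k+1)/2},\qquad s=Ax_1^2+\max_{\bar\omega}\,[F(\tau,z)+A\tau^2].$$
They are continuous and piecewise of degree at most $k$. All absolute values in $G(w)$ vanish, and $|\tau|\le Ch^k$. Hence $w\in\mathcal K_h$ for small $h$, and by (4.6)
$$\|w-\bar u\|\le CLh^{(k+1)/2},\qquad D(w)\le C(L^{1-\kappa}h^{k+1}+h^{2k}).$$
Since $2k>k+1$, we can fix $L$ such that $D(w)\le\frac12c_1h^{k+1}$ for small $h$.

If $e_h>c_0h^{(k+1)/2}$, there is nothing to prove. Otherwise (4.8) and (2.1) give
$$\tfrac12c_1h^{k+1}\le\eta_h\,(c_0+CL)\,h^{(k+1)/2},$$
which is the assertion. $\square$

**4.3. Semidefinite bounds.** The body in Theorem 4.5 was built for its purpose. For odd $k$, the same loss occurs under the matrix version of the bounds $\alpha\le u\le\beta$, and it occurs for a whole class of solutions. Let $\mathcal U$ consist of the symmetric matrices $u$ of a fixed size with $0\preceq u\preceq\beta I$. We use the Frobenius inner product. The proof trades tangential accuracy for normal accuracy, an idea known from geometric interpolation [2].

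THEOREM 4.6 (Semidefinite bounds, exact order). *Let $k\ge2$, $r=\lfloor k/2\rfloor+1$ and $\mathcal K_h=\mathcal K_h^{\rm pt}$. Assume that:*

(a) *$\bar u=pp^T$, where $p$ is of class $C^\infty$ and $0<|p|^2<\beta$ on $\bar\omega$;*

(b) *$\bar d$ is bounded, $\bar dp=0$, and $\bar d\succeq\lambda\Pi$ with a constant $\lambda>0$, where $\Pi=I-pp^T/|p|^2$;*

(c) *the vectors $p,\partial_1p,\dots,\partial_1^rp$ are linearly independent at some point of $\omega$.*

*Then, on every regular family, $E_h\le Ch^r$ and $e_h+\varepsilon_h\ge ch^r$.*

For example, $p$ may be a small multiple of $(1,x_1,\dots,x_1^r)$, with $\bar d=\Pi$. With $3\times3$ matrices, quadratic and cubic controls then both have order two.

*Proof.* Let $\pi=I_h^{r-1}p$. Then $\pi\pi^T\in\mathcal K_h$ for small $h$, and
$$\|\pi\pi^T-\bar u\|\le Ch^r,\qquad D(\pi\pi^T)=\int_\omega(\pi-p)^T\bar d\,(\pi-p)\,dx\le Ch^{2r}.\tag{4.9}$$
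This proves $E_h\le Ch^r$.

For the lower bound, we note that Taylor's formula and an inverse estimate give, for $u\in V_h$ and $0\le j\le k$,
$$\|\partial_1^j(u-\bar u)\|_{L^\infty(T)}\le Ch^{-j}\Big(\frac1{|T|}\int_T|u-\bar u|\,dx+h^{k+1}\Big).\tag{4.10}$$

*Step 1.* We show that every $u\in\mathcal K_h$ satisfies
$$1\le C\big(h^{-k-1}D(u)+h^{-r}\|u-\bar u\|+h\big).\tag{4.11}$$

Condition (c) holds on a closed ball $O\subset\omega$. Let $T\subset O$ be an element and $x^0\in T$. Put $r'=k+1-r$, so that $1\le r'\le r$. For $j\in\{r',r\}$, choose vectors $\ell_j$, bounded uniformly in $x^0$, with
$$\ell_j\cdot\partial_1^ip(x^0)=j!\,\delta_{ij},\qquad0\le i\le r.$$
The field $n_j=\Pi\ell_j$ satisfies $n_j(x^0)=\ell_j$ and $\partial_1^in_j(x^0)=0$ for $1\le i<j$. On $T$, consider
$$\Phi=n_r^T\,u\,n_{r'}=n_r^T(u-\bar u)\,n_{r'}.$$

Compute $\partial_1^{k+1}\Phi(x^0)$ from the second expression by Leibniz' rule. Since $u$ has degree at most $k$, the term in which all derivatives fall on $u-\bar u$ equals
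$$-\partial_1^{k+1}\big[(\ell_r\cdot p)(\ell_{r'}\cdot p)\big](x^0)=-(k+1)!.$$
In every other nonzero term, at least $r'$ derivatives fall on the fields $n_j$, and so at most $r$ fall on $u-\bar u$. By (4.10),
$$1\le C\Big(|\partial_1^{k+1}\Phi(x^0)|+\frac{h^{-r}}{|T|}\int_T|u-\bar u|\,dx+h\Big).$$

On the other hand, $u\succeq0$ and (b) imply $|\Phi|\le C\,\Pi\cdot u\le C\,\bar d\cdot(u-\bar u)$. In the first expression for $\Phi$, replace the fields $n_j$ by their Taylor polynomials of degree $k+1$ at $x^0$. This changes $\Phi$ by $O(h^{k+2})$, because $u$ is bounded, and it does not change $\partial_1^{k+1}\Phi(x^0)$. The result is a polynomial of bounded degree, so an inverse estimate gives
$$|\partial_1^{k+1}\Phi(x^0)|\le C\Big(\frac{h^{-k-1}}{|T|}\int_T\bar d\cdot(u-\bar u)\,dx+h\Big).$$
We combine the last two displays, multiply by $|T|$ and sum over $T\subset O$. This proves (4.11).

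*Step 2.* Fix $\delta\in(0,1)$ and suppose that $\eta_h\le\delta h^r$ along a sequence $h\to0$. We claim that, with $C$ independent of $\delta$,
$$D(\bar u_h)\le C\delta h^{k+1}+o(h^{k+1}).\tag{4.12}$$
For small $\delta$ this contradicts (4.11), and the theorem follows.

If $k$ is even, then $2r=k+2$, and (4.12) follows from (2.1) and (4.9).

Let $k$ be odd, so that $2r=k+1$. Put $\sigma=I_h^rp$ and
$$z=\tfrac12(\pi\sigma^T+\sigma\pi^T)\in V_h,\qquad v=(1-\delta)\bar u_h+\delta z.$$
Then $|z-\bar u|\le Ch^r$, and therefore $\|v-\bar u\|\le C\delta h^r$. Since $r\ge2$ and $n\le3$, (4.10) shows that $v\to\bar u$ uniformly. Moreover, $|\Pi z\Pi|\le|\pi-p|\,|\sigma-p|\le Ch^{2r+1}$. Hence $|D(z)|\le Ch^{2r+1}$ and $\Pi v\Pi\succeq-Ch^{2r+1}I$.

For a unit vector $y=\alpha p/|p|+y'$ with $y'\perp p$, we obtain for small $h$
$$y^Tvy\ge\tfrac12\alpha^2|p|^2-2|\alpha|\,|v-\bar u|-Ch^{2r+1}\ge-C\big(|v-\bar u|^2+h^{2r+1}\big).$$
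Thus $v\succeq-\rho_TI$ on $T$, where $\rho_T=C(\|v-\bar u\|_{L^\infty(T)}^2+h^{2r+1})$.

Let $\rho_h$ be the continuous piecewise linear function whose value at each vertex is the largest $\rho_T$ of the adjacent elements. Then $\rho_h\to0$ uniformly, and $w=v+\rho_hI$ belongs to $\mathcal K_h$. By regularity and (4.10),
$$\int_\omega\rho_h\,dx\le C(\delta^2h^{2r}+h^{2r+1}),\qquad\|\rho_h\|^2\le\|\rho_h\|_\infty\int_\omega\rho_h\,dx=o(h^{2r}).$$
It follows that
$$D(w)\le(1-\delta)D(\bar u_h)+C\delta^2h^{2r}+o(h^{2r}),\qquad\|w-\bar u\|\le C\delta h^r+o(h^r).$$
Inserting $w$ in (2.1), we find $\delta D(\bar u_h)\le C\delta^2h^{2r}+o(h^{2r})$. This is (4.12). $\square$

**4.4. Verification of the assumptions for (P).**

*Proof of Theorem 3.2.* (i) Condition (B1) consists of the first-order necessary conditions. By Theorem 3.1, $J$ is of class $C^2$ on $L^2(\omega)^m$, so $J'$ is Lipschitz near $\bar u$. The same theorem gives $\|J_h'(u)-J'(u)\|\le CH^2$ for admissible $u$ near $\bar u$. Hence (B2) holds.

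(ii) With the given data, $\varphi_{\bar u}=0$. Thus $J'(\bar u)$ is represented by $\bar d$, and
$$J(u)-J(\bar u)=\tfrac12\|y_u-y_{\bar u}\|_{L^2(\Omega)}^2+D(u)+\tfrac\Lambda2\|u-\bar u\|^2.$$
This shows that $\bar u$ is the unique global solution and that $J''(\bar u)v^2\ge\Lambda\|v\|^2$.

Choose a closed ball $\mathcal B$ about $\bar u$ on which Theorem 3.1 applies, $J''$ is bounded, and $J''(u)v^2\ge\frac\Lambda2\|v\|^2$. If $E_h\to0$, then $\mathcal K_h\cap\mathcal B$ is nonempty and compact for small $h$, and $J_h$ has a minimizer $\bar u_h$ in this set. Lemma 2.2, applied to $\mathcal K_h\cap\mathcal B$, gives $e_h\le C(H^2+E_h)\to0$. So $\bar u_h$ lies in the interior of $\mathcal B$ and is a local solution in $\mathcal K_h$. Lemma 2.2 also applies to any other sequence of discrete local solutions converging to $\bar u$. $\square$

COROLLARY 4.7 (Exact orders for (P)). *Take a stationary pair, discrete controls and meshes as in Theorem 4.1(ii) or (iii), Theorem 4.5(ii), or Theorem 4.6. Let $r$ be $1$, $(k+1)/2$, or $\lfloor k/2\rfloor+1$, respectively. Choose the data of (P) as in Theorem 3.2(ii), and let $H^2=o(h^r)$. Then discrete local solutions converging to $\bar u$ exist, and every such sequence satisfies*
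$$ch^r\le\|\bar u_h-\bar u\|_{L^2(\omega)}\le Ch^r.$$

*Proof.* In each case $E_h\le Ch^r$, so Theorem 3.2(ii) gives existence and the upper bound. The lower bound follows from $e_h+\varepsilon_h\ge ch^r$ and $\varepsilon_h=CH^2=o(h^r)$. $\square$

The choice $H=h$ is allowed whenever $r<2$. By Example 4.3 and Corollary 4.7, for no degree $k\ge1$ and no exponent $\gamma>1/2$ can (1.1) be replaced in general by
$$\|\bar u_h-\bar u\|\le C\big(\varepsilon_h+\operatorname{dist}(\bar u,\mathcal K_h)^\gamma\big).$$
Our proofs use $\mathcal K_h\subset\mathcal K$, as does [5]. They do not cover nonconforming methods that impose the constraint only at quadrature points.
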